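\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\K}{\mathcal{K}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}_N}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{\textbf{Privacy-Preserving Table Release for Exact Inference: A Dichotomy for Families of Disease Models}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adding noise to a contingency table protects the participants in a study, but it invalidates the usual tests, especially when the table is sparse. We ask when a single $(\epsilon,\delta)$-differentially private table can keep \emph{every} exact conditional test of a given family of models exactly valid, with no correction by the analyst. For the hierarchical logistic models used in genetic association studies we prove a dichotomy. If the models are nested, the optimal worst-case error for $N$ individuals is of order $\min\{N,\epsilon^{-1}\log(1+\epsilon/\delta)\}$, and so is bounded in $N$ when $\delta>0$. Our algorithm attains this bound on every table, and it applies to any nested family of log-linear models. If two of the models are not nested, an error of order $\sqrt N$ is unavoidable. This rate is attained for the conditional independence models of fine-mapping. Keeping the tests of just two coefficients valid in a regression on $k$ markers requires an error of order at least $N^{1-1/(k-1)}$.
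\end{abstract}

\section{Introduction}

In one of the first papers on differential privacy for genome-wide association studies (GWAS), Uhler, Slavkovi\'c and Fienberg~\cite{USF} added Laplace noise to the cells of a genotype-by-disease table and recomputed the $\chi^2$-statistic. The limiting null distribution was unchanged. It was, however, a poor approximation with 10,000 individuals, and even with 100,000 when one genotype was rare. They found it better to perturb the statistic than the table, and they singled out sparse data and models with several single nucleotide polymorphisms (SNPs) as needing new methods. Without privacy, both difficulties have a standard remedy, which is to condition on the sufficient margins. This gives Fisher's exact test, its extension to all log-linear models by Diaconis and Sturmfels~\cite{DS}, and the exact test for gene-gene interaction (epistasis) of Malaspinas and Uhler~\cite{MU}.

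Most later work adapts the test to the noise. Wang et al.~\cite{WLK}, Gaboardi et al.~\cite{GLRV}, and Kifer and Rogers~\cite{KR} recalibrate $\chi^2$-tests of independence. Finite-sample guarantees were obtained by Awan and Slavkovi\'c~\cite{AS} for binomial data, by Kim and Schrab~\cite{KS} for permutation tests with a statistic fixed in advance, and by Awan and Wang~\cite{AW} through conservative simulation. Cho and Awan~\cite{CA} treat tables whose true margins are published. Many users, however, want a table that they can analyze as if it were the original, and experiments show that private synthetic data can then produce many false discoveries~\cite{Perez}. To our knowledge, the published literature does not say when a better mechanism can prevent this.

We answer this question for the models used in GWAS. We call a mechanism \emph{exact} for a model if all exact conditional tests of that model keep their null distributions on the released table. The analyst may use any statistic and any significance level, and the margins are protected along with the cells. Our results are the following.
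\begin{itemize}
\item For any nested family of log-linear models we give an $(\epsilon,\delta)$-differentially private mechanism that is exact for all of them. It changes at most $C\epsilon^{-1}\log(1+\epsilon/\delta)$ individuals, whatever the size or sparsity of the table. One release can therefore support exact tests of no association, of no effect of a second SNP given the first, and of no epistasis. The bound is optimal up to the constant $C$, which depends only on the family.
\item Among hierarchical logistic models for a disease, nested families are the \emph{only} ones with bounded error. Every other family requires error $\Omega(\sqrt N)$, and two submodels of an additive regression on $k$ SNPs require $\Omega(N^{1-1/(k-1)})$. A more accurate mechanism fails badly. With $\epsilon=0.2$, if one of two specified tests keeps its level of $0.05$, then the other has a worst-case false-positive rate of at least $0.88$.
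\item The gap between bounded error and $\sqrt N$ is sharp. We give a mechanism with error $O(\sqrt N)$ that is exact for every hypothesis stating that one set of SNPs explains the association of the others.
\end{itemize}

Section 2 defines the problem. Section 3 bounds the sensitivity of the conditional distribution of a table and uses the bound to construct the mechanism for nested models. Section 4 contains the lower bounds and the dichotomy, and Section 5 treats fine-mapping.

\section{Main Definitions and Notation}

A table with $n\ge2$ cells is a vector $x$ of nonnegative integers. The confidential table has a public total $N$, and a mechanism may output a table with any total. Two tables are \emph{neighbors} if one arises from the other by moving one individual to another cell. Throughout, $0<\epsilon\le1$ and $0\le\delta<1$.

\begin{defn}
A mechanism $\K$ is $(\epsilon,\delta)$-\emph{differentially private} if
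$\Pr(\K(x)\in S)\le e^\epsilon\Pr(\K(x')\in S)+\delta$
for all neighbors $x,x'$ and all sets $S$.
\end{defn}

Privacy parameters add under adaptive composition~\cite{DR}. For tables that differ in $d$ individuals, iterating the definition gives
\begin{equation}\label{group}
\Pr(\K(x)\in S)\le e^{d\epsilon}\Pr(\K(x')\in S)+(e^{d\epsilon}-1)\delta/\epsilon .
\end{equation}
For $\delta>0$, $\ell\ge2$ and $\Delta>0$, let $\mathrm{TL}(\ell,\Delta)$ be the truncated Laplace distribution~\cite{Geng} with density proportional to $\exp(-\epsilon|s|/(\ell\Delta))$ on $[-R,R]$, where
\[
R=\frac{\ell\Delta}{\epsilon}\log(1+\epsilon/\delta)\ge\Delta .
\]
Adding this noise to a statistic of sensitivity $\Delta$ is $(\epsilon/\ell,\delta/\ell)$-differentially private. Indeed, the density ratio is at most $e^{\epsilon/\ell}$ on the common support, and an end interval of length $\Delta$ has mass $(e^{\epsilon/\ell}-1)\delta/(2\epsilon)\le\delta/\ell$.

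A \emph{log-linear model} is given by an integer matrix $A$ with $n$ columns whose row space contains $(1,\dots,1)$. It states that the vector of log cell probabilities lies in this row space. Models are \emph{nested} if their row spaces are totally ordered by inclusion. The margins $b=Ax$ are sufficient. The tables with margins $b$ form the \emph{fiber} of $b$, and $b$ is \emph{feasible} if its fiber is nonempty. Under the model, the conditional distribution on the fiber is
\[
\mu_b(x)\propto w(x),\qquad w(x)=\prod_{i=1}^n\frac1{x_i!}.
\]

\begin{defn}
A \emph{null distribution} for $A$ is a mixture of the distributions $\mu_b$. A mechanism $\K$ is \emph{exact} for $A$ if $\K(X)$ has a null distribution whenever $X$ does.
\end{defn}

Exactness says that the released table, given its own margins, has precisely the distribution that an exact test assumes. It would be equivalent to require this only for multinomial samples from the model. The condition is linear in the distribution of $X$, and the multinomial distributions in the model have the same linear span as the $\mu_b$ with total $N$.

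In a study of $k$ SNPs, each individual belongs to a genotype \emph{class} $j\in\{0,1,2\}^k$ and is a case or a control, so $n=2\cdot3^k$. We write $j_F$ for the genotypes at a set $F$ of SNPs.

\begin{defn}
A \emph{disease model} is a nonempty collection $\D$ of sets of SNPs that is closed under taking subsets. It states that the log-odds of disease in class $j$ is a sum of functions of $j_F$, $F\in\D$.
\end{defn}

This is the log-linear model whose margins are the class sizes and, for each $F\in\D$, the numbers of cases classified by $j_F$. Two disease models are nested exactly when one collection contains the other. The model $\{\emptyset\}$ means no association, and $\{\emptyset,\{1\},\{2\}\}$ means no epistasis between two SNPs. The \emph{fine-mapping model} $2^F$ means that the disease is independent of the other SNPs given those in $F$.

\begin{defn}
For a family $\F$ of models, the \emph{optimal error} is
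\[
\Err(\F)=\inf_{\K}\ \max_x\ \mathbb{E}\|\K(x)-x\|_1 ,
\]
where $\K$ ranges over the $(\epsilon,\delta)$-differentially private mechanisms that are exact for every model in $\F$, and $x$ ranges over the tables with total $N$.
\end{defn}

We write $\Lambda=\min\{N,\epsilon^{-1}\log(1+\epsilon/\delta)\}$, with $\Lambda=N$ when $\delta=0$.

\section{Privacy-Preserving Methodology}

A private mechanism has to change the margins, and an exact one has to carry the conditional distribution along with them. We first show that this can be done by moving a bounded number of individuals. We then describe the release algorithm.

\subsection{Sensitivity of the Conditional Distribution}

\begin{thm}\label{coupling}
For every log-linear model $A$ there is a constant $\kappa_A$ with the following property. For any feasible $b$ and $b'$ there is a coupling of $X\sim\mu_b$ and $X'\sim\mu_{b'}$ such that, with probability one,
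\[
\|X-X'\|_\infty\le\kappa_A\|b-b'\|_\infty .
\]
\end{thm}

When $A$ records only the total, this is an instance of Efron's monotonicity theorem~\cite{Efron}. Cook et al.~\cite{CGST} proved the analogous bound for optimal solutions of integer programs. In our proof we smooth $\mu_b$ with a box spline~\cite{BHR} and drive two Langevin diffusions with the same noise, as Khudiakova et al.~\cite{KMP} do for strongly log-concave densities. The curvature here can be as small as $1/N$, so their contraction argument would give a bound that grows with $N$. We use a sign condition instead. This step is inspired by the boundedness of successive projections onto hyperplanes~\cite{ADW}.

Let $V\subseteq\mathbb R^n$ be the kernel of $A$ and let $r=\dim V$. The theorem is immediate for $r=0$, so we assume $r\ge1$. A \emph{circuit} is a nonzero vector in $V$ with minimal support and coprime integer entries. The set $\mathcal C$ of circuits is finite and symmetric. Every $v\in V$ is a nonnegative combination of circuits $g$ that satisfy $g_iv_i>0$ for all $i\in\supp g$; see~\cite{Rock}.

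Let $\zeta$ have a fixed, compactly supported $C^\infty$ density on $V$. Let $M$ be the density of
\[
\zeta+\sum_{g\in\mathcal C}T_g\,g,
\]
where the $T_g$ are uniform on $[-\frac12,\frac12]$ and all variables are independent. Choose $D\ge1$ so that $[-D,D]^n$ contains $\mathcal C$ and the support of $M$. Put $\phi(z)=\exp(-\sum_i\psi(z_i))$, where $\psi'(s)=\log(s+2D)$. For $x$ in the fiber of $b$ let
\[
q(x)=\frac{w(x)}{\int_V M(u)\phi(x+u)\,du},
\]
and let $q(x)=0$ at all other lattice points. On the affine space $\{z:Az=b\}$ define the probability density
\[
p_b(z)\propto\phi(z)H_b(z),\qquad H_b(z)=\sum_xq(x)M(z-x).
\]
It is smooth and compactly supported. We can sample from it by drawing $X\sim\mu_b$ and then $Z$ with density proportional to $M(z-X)\phi(z)$. In this coupling
\begin{equation}\label{round}
\|Z-X\|_\infty\le D .
\end{equation}

\begin{lem}\label{score}
There is a constant $c_A$ with the following property. Suppose that $p_b(z)>0$, that $p_{b'}(z')>0$, and that the circuit $g$ satisfies $\sign(g_i)(z_i-z_i')\ge c_A$ for all $i\in\supp g$. Then
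\[
\partial_g\log p_b(z)-\partial_g\log p_{b'}(z')\le-\sum_{i\in\supp g}\frac1{\min(z_i,z_i')+2D}.
\]
\end{lem}

\begin{proof}
Write $\ell_i=z_i+2D\ge1$, $\sigma=\sum_{i\in\supp g}1/\ell_i\le n$, and $C_0=\exp(40D^3n)$. We first show that
\begin{equation}\label{onesided}
\partial_g\log H_b(z)\le C_0\sigma\qquad\text{if $z_i\ge2D$ whenever $g_i>0$.}
\end{equation}

Let $x$ be a table in the fiber with $\|x-z\|_\infty\le D$. The condition on $z$ ensures that $x-g\ge0$, so $x-g$ is also in the fiber. By the definition of $q$,
\[
\frac{q(x)}{q(x-g)}\le\max_{\|u\|_\infty\le D}\ \prod_{i\in\supp g}\frac{(x_i-g_i)!}{x_i!}\,e^{\psi(x_i+u_i)-\psi(x_i+u_i-g_i)} .
\]
The $i$th factor equals $(\beta_i/\alpha_i)^{g_i}$. Here $\alpha_i$ is the geometric mean of the $|g_i|$ integers in the ratio of factorials. By the mean value theorem, $\beta_i-2D$ lies between $x_i+u_i$ and $x_i+u_i-g_i$. Both $\alpha_i$ and $\beta_i$ are at least $1$ and within $4D$ of $\ell_i$, so both are at least $\ell_i/(5D)$. The factor is therefore at most $(1+40D^2/\ell_i)^D$, and
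\begin{equation}\label{qratio}
q(x)\le e^{40D^3\sigma}q(x-g)\le(1+C_0\sigma)\,q(x-g).
\end{equation}

Define $H^0$ in the same way as $H_b$, with the same $q$, but with the terms for $g$ and $-g$ left out of the sum that defines $M$. For $0\le s\le1$ put $h_+(s)=H^0(z+sg)$ and $h_-(s)=H^0(z+(s-1)g)$. Since $T_g-T_{-g}$ has the triangular density on $[-1,1]$,
\[
H_b(z)=\int_0^1\big[(1-s)h_+(s)+s\,h_-(s)\big]ds,\qquad
\partial_gH_b(z)=\int_0^1\big[h_+(s)-h_-(s)\big]ds .
\]
Only tables $x$ with $\|x-z\|_\infty\le D$ contribute to $h_+$, and $h_-$ is obtained from $h_+$ by replacing $q(x)$ with $q(x-g)$. So \eqref{qratio} gives $h_+\le(1+C_0\sigma)h_-$. It follows that $h_+-h_-\le C_0\sigma\min(h_+,h_-)$, and integration proves \eqref{onesided}.

Now take $c_A=e^{2C_0+1}\ge3D$. All coordinates of $z$ and $z'$ are at least $-D$, so \eqref{onesided} applies both to $(b,z,g)$ and to $(b',z',-g)$. Let $\ell_i^*=\min(z_i,z'_i)+2D\ge1$, and let sums run over $\supp g$. The factors $H_b$ and $H_{b'}$ contribute at most $2C_0\sum1/\ell_i^*$ to the difference in the lemma. The factor $\phi$ contributes
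\[
-\sum g_i\log\frac{z_i+2D}{z_i'+2D}\le-\sum\log\Big(1+\frac{c_A}{\ell_i^*}\Big)\le-\log(1+c_A)\sum\frac1{\ell_i^*},
\]
by concavity of the logarithm. Since $\log(1+c_A)\ge2C_0+1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{coupling}]
We may assume $b\ne b'$, so that $\|b-b'\|_\infty\ge1$. Let $B$ be a Brownian motion in $V$, and consider
\[
dZ_t=\nabla\log p_b(Z_t)\,dt+\sqrt2\,dB_t,\qquad
dZ'_t=\nabla\log p_{b'}(Z'_t)\,dt+\sqrt2\,dB_t ,
\]
with gradients taken within $V$, and with $Z_0\sim p_b$ and $Z_0'\sim p_{b'}$ independent of $B$.

We check that both processes exist for all time and are stationary. Write $p=p_b$. The drift is locally Lipschitz on $\{p>0\}$, so there is a unique strong solution up to the exit time from this set, and it is symmetric with respect to $p$. A symmetric diffusion has infinite lifetime if there are compactly supported Lipschitz functions $\chi\to1$ with $\int|\nabla\chi|^2p\to0$; see \cite[Section 1.6]{FOT}. For $\chi_\eta=\min\{1,(p/\eta-1)_+\}$ this integral is at most $4\int_{\eta<p<2\eta}|\nabla p|^2/p$. It tends to $0$ with $\eta$, because a nonnegative function with bounded Hessian satisfies $|\nabla p|^2\le2\|\nabla^2p\|_\infty\,p$. Symmetry and infinite lifetime give $Z_t\sim p_b$ for all $t$. The same holds for $Z'_t$.

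Choose $u^0$ with $Au^0=b-b'$ and $\|u^0\|_\infty\le C\|b-b'\|_\infty$, where $C$ depends only on $A$, and put $c_1=c_A+\|u^0\|_\infty$. The path $U_t=Z_t-Z'_t-u^0$ lies in $V$ and is continuously differentiable. Suppose that $v\in V$ satisfies
\begin{equation}\label{sign}
\sign(v_i)\,U_{t,i}\ge c_1\qquad\text{for all }i\in\supp v .
\end{equation}
Write $v$ as a nonnegative combination of circuits with matching signs. The coefficients add up to at least $\|v\|_\infty/D$, and Lemma \ref{score} applies to each circuit. If $N$ is the total of the tables with margins $b$, we obtain
\begin{equation}\label{drift}
\langle\dot U_t,v\rangle\le-\frac{\|v\|_\infty}{D(N+3D)} .
\end{equation}

We now construct a Lyapunov function. Let $W$ range over the finitely many subspaces obtained from $V$ by setting some coordinates to zero. Write $P_W$ for the orthogonal projection onto $W$ and $h(W)$ for its codimension in $V$. Let $\gamma$ be the smallest nonzero value of $\|P_We_i\|_2$, where the $e_i$ are the unit vectors. Define
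\[
\tau_0=0,\qquad\tau_{h+1}^2=\tau_h^2+(c_1+\tau_h)^2/\gamma^2,\qquad
\Psi(u)=\max_W\big\{\|P_Wu\|_2^2+\tau_{h(W)}^2\big\}.
\]
Then $\tau_r/c_1$ depends only on $A$, and $\Psi(u)\ge\|u\|_2^2$ for $u\in V$.

Suppose that $u=U_t$ has $\Psi(u)>\tau_r^2$. Let $W$ attain the maximum, and put $h=h(W)$ and $v=P_Wu$. Then $v\ne0$. Comparing $W$ with $V$ gives $\|u-v\|_2\le\tau_h$. For $i\in\supp v$, the subspace $W'=W\cap e_i^\perp$ has codimension $h+1$, and comparing $W$ with $W'$ gives
\[
\frac{v_i^2}{\gamma^2}\ge\frac{v_i^2}{\|P_We_i\|_2^2}=\|P_Wu\|_2^2-\|P_{W'}u\|_2^2\ge\tau_{h+1}^2-\tau_h^2 .
\]
Hence $|v_i|\ge c_1+\tau_h$. So $v$ satisfies \eqref{sign}, and $\|v\|_\infty\ge c_1$.

The derivative of $\|P_WU_t\|_2^2$ is $2\langle\dot U_t,v\rangle$, and \eqref{drift} holds for every maximizing $W$. Therefore $\Psi(U_t)$ decreases at a rate bounded away from zero as long as it exceeds $\tau_r^2$. Since $U_0$ is bounded, there is a deterministic time $t$ at which $\|U_t\|_2\le\tau_r$ almost surely. This time depends on $N$, but the bound does not. Combining the pair $(Z_t,Z'_t)$ with the couplings \eqref{round} gives $\|X-X'\|_\infty\le\tau_r+\|u^0\|_\infty+2D$, which is at most a constant times $\|b-b'\|_\infty$.
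\end{proof}

\subsection{Privacy-Preserving Release of Tables for Nested Models}

Let $\F$ be a nested family of log-linear models, and let $\delta>0$. Choose linearly independent integer vectors $a_1=(1,\dots,1),a_2,\dots,a_n$ such that each row space in $\F$ is spanned by an initial segment. Let $A_h$ be the matrix with rows $a_1,\dots,a_h$. Fibers depend only on the row space, so it suffices to be exact for all the $A_h$.

For $b$ feasible for $A_h$, let $F_{h,b}$ be the distribution function of $a_{h+1}\cdot X$ when $X\sim\mu_b$, and let $Q_{h,b}(\omega)=\min\{s:F_{h,b}(s)\ge\omega\}$. By Theorem \ref{coupling} there is $\kappa\ge1$, independent of $N$, such that
\begin{equation}\label{quantile}
|Q_{h,b}(\omega)-Q_{h,b'}(\omega)|\le\kappa\|b-b'\|_\infty
\end{equation}
for all $h<n$, all feasible $b,b'$ and all $0<\omega<1$.

Let $\Delta_0=2\max_h\|a_h\|_\infty$ and $\Delta=(1+\kappa)\Delta_0$. We use noise $\xi\sim\mathrm{TL}(n,\Delta)$, with support $[-R,R]$. Let $G_{h,b}$ be the continuous distribution function of $a_{h+1}\cdot X+\xi$. Define block lengths $L_h$ and error bounds $E_h$ by
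\[
E_1=0,\qquad L_h=6R+2\kappa E_h,\qquad E_{h+1}=2L_h .
\]

Algorithm \ref{alg1} is a private form of Rosenblatt's transformation~\cite{Ros}. It turns each noisy statistic into a uniform variable, as in~\cite{AS}, and its privacy rests on the sensitivity of a quantile, as in~\cite{KS}. The uniform variable is never released. The algorithm uses it only to select a block, and then resamples inside that block. This reduces each round to a single noisy comparison, which remains private far in the tails of the null distribution.

\begin{algorithm}[ht]
\caption{Differentially Private Exact Release for Nested Models}\label{alg1}
\textbf{Input:} A table $x$ with total $N$.

\textbf{Output:} A table $y$ with total $N$.

\smallskip
Start with $\tilde b=(N)$. For $h=1,\dots,n-1$:
\begin{enumerate}
\item Draw new noise $\xi$ and compute $\omega=G_{h,A_hx}(a_{h+1}\cdot x+\xi)$.
\item Find the block $I=[jL_h,(j+1)L_h)$, $j\in\mathbb Z$, that contains $s=Q_{h,\tilde b}(\omega)$.
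\item Draw a value from $F_{h,\tilde b}$ conditioned on $I$, and append it to $\tilde b$.
\end{enumerate}
Release $y=A_n^{-1}\tilde b$.
\end{algorithm}

\begin{thm}\label{upper}
Algorithm \ref{alg1} is $(\epsilon,\delta)$-differentially private and is exact for every model in $\F$. For every table $x$, with probability one,
\[
\|y-x\|_1\le\frac{C_\F}{\epsilon}\log(1+\epsilon/\delta).
\]
Consequently $\Err(\F)=O(\Lambda)$, with a constant that depends only on $\F$.
\end{thm}

\begin{proof}
\emph{Accuracy.} We show by induction that, at the start of round $h$, the vector $\tilde b$ is feasible for $A_h$ and satisfies $\|\tilde b-A_hx\|_\infty\le E_h$. Put $b=A_hx$ and $S=a_{h+1}\cdot x+\xi$. The distribution $F_{h,b}$ has an atom at $a_{h+1}\cdot x$, and $|\xi|<R$ almost surely. Hence $0<\omega<1$ and
\[
F_{h,b}(S-R)<\omega\le F_{h,b}(S+R).
\]
So $|Q_{h,b}(\omega)-S|\le R$, and \eqref{quantile} gives
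\begin{equation}\label{near}
|s-a_{h+1}\cdot x|\le2R+\kappa\|\tilde b-A_hx\|_\infty .
\end{equation}
Since $s$ is an atom of $F_{h,\tilde b}$, Step 3 is well defined and preserves feasibility. The appended value is within $L_h/2+L_h\le E_{h+1}$ of $a_{h+1}\cdot x$, which completes the induction. Thus $y$ is a table and $\|A_n(y-x)\|_\infty\le E_n$. This proves the error bound, because $E_n$ is a constant multiple of $R$.

\emph{Privacy.} Fix neighbors $x,x'$, a round $h$, and a value of $\tilde b$ that can occur under $x$. Put $b=A_hx$ and $b'=A_hx'$, so $\|b-b'\|_\infty\le\Delta_0$. Apply \eqref{near} to both tables. Under either one, $s$ lies within $2R+\kappa E_h+\Delta\le L_h/2$ of $a_{h+1}\cdot x$. The two inputs together can therefore select at most two adjacent blocks.

Which block is selected depends only on whether $s\le s_0$, where $s_0$ is the largest integer in the lower block. This is the event $\omega\le\pi$, where $\pi=F_{h,\tilde b}(s_0)$. If $\pi\in\{0,1\}$, the event has the same probability under both inputs. Otherwise it is the event
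\[
a_{h+1}\cdot x-z_b+\xi\le0,\qquad z_b=\max\{z:G_{h,b}(z)\le\pi\}.
\]
By \eqref{quantile} we have $G_{h,b}(z-\kappa\Delta_0)\le G_{h,b'}(z)\le G_{h,b}(z+\kappa\Delta_0)$ for all $z$, so $|z_b-z_{b'}|\le\kappa\Delta_0$. The quantity to which $\xi$ is added thus changes by at most $\Delta$. Step 3 makes no further use of the data, so the round satisfies the privacy inequality with parameters $(\epsilon/n,\delta/n)$. Composition now gives the claim. Values of $\tilde b$ that cannot occur under $x$ play no role, since we may redefine the rounds for $x$ at those values without changing the distribution of the output.

\emph{Exactness.} Let $X$ have a null distribution for $A_{h_0}$, and let $h\ge h_0$. Condition on $A_hX$ and on the random draws of the earlier rounds, which together determine $\tilde b$. We can generate those draws from variables independent of $X$, so $a_{h+1}\cdot X$ has conditional distribution $F_{h,A_hX}$. Hence $\omega$ is uniform and $s$ has distribution $F_{h,\tilde b}$. Resampling within the blocks of a fixed partition preserves this distribution.

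So for every $h\ge h_0$, the variable $a_{h+1}\cdot Y$ has distribution $F_{h,\tilde b}$ given $A_hY=\tilde b$, where $Y$ is the output. These are the successive conditional distributions of a table with a null distribution for $A_{h_0}$, and they determine the distribution of $Y$ given $A_{h_0}Y$.

Finally, releasing the empty table is private and exact and has error $N$. This covers the case $\Lambda=N$, including $\delta=0$.
\end{proof}

The error bound also limits the loss of power. Any test applied to $y$ rejects whenever $x$ is farther than this bound from its acceptance region. Margins fixed by the design, such as the number of cases, can be listed first and copied without noise, provided they are sufficient in every model. For a fixed number of cells, all the distributions in the algorithm can be computed by enumeration in time polynomial in $N$. The same is true of the best $\kappa$ in \eqref{quantile} for a given $N$, which does not depend on the data.

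\section{Evaluation of Methodology and Results}

We evaluate Algorithm \ref{alg1} against all other mechanisms. We first show that its error has the optimal order, and then that nesting cannot be dispensed with.

\subsection{Optimal Error for Nested Models}

\begin{thm}\label{lower}
Let $A$ be a log-linear model with distinct $0/1$ columns and nonzero kernel, such as any disease model other than the saturated one. There is $c>0$, depending only on $A$, such that $\Err(\{A\})\ge\lfloor c\Lambda\rfloor/2$.
\end{thm}

\begin{proof}
Choose an integer vector $g\ne0$ with $Ag=0$, and number the cells so that $g_1>0$. Its positive part $g^+$ and its negative part have the same sum, which we call $m$. Let $c\le1/(4m)$ be small, and assume $E=\lfloor c\Lambda\rfloor\ge1$. Put
\[
x=Ne_1,\qquad x'=2Eg^++(N-2Em)e_1,\qquad S=\{y:\|y-x'\|_1\le E\}.
\]
Every table $y\in S$ satisfies $y_1-Eg_1\ge N/2$. It also has $y_i\ge Eg_i$ where $g_i>0$, and $y_i\le E$ where $g_i<0$. So $y-Eg$ is a table with the same margins. Using $d!\ge(d/e)^d$, we find
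\[
\frac{w(y)}{w(y-Eg)}\le\Big(\frac2N\Big)^{Eg_1}\Big(\frac eE\Big)^{E(m-g_1)}\big((m+1)E\big)^{Em}\le\theta^E,
\qquad\theta=c\,\big(e(m+1)\big)^m .
\]
The map $y\mapsto y-Eg$ is injective, so $S$ has probability at most $\theta^E$ under every null distribution.

The columns of $A$ are distinct vertices of a cube, so $x$ is the only table in its fiber. An exact mechanism therefore has $\Pr(\K(x)\in S)\le\theta^E$. The tables $x$ and $x'$ differ in at most $2Em$ individuals. For $\delta>0$ we have $e^{2Em\epsilon}\le(1+\epsilon/\delta)^{2mc}\le1+2mc\,\epsilon/\delta$. So for all $\delta\ge0$, inequality \eqref{group} gives
\[
\Pr(\K(x')\in S)\le(e^{2m}\theta)^E+2mc .
\]
This is at most $1/2$ for small $c$, and the expected error on $x'$ is then at least $E/2$.
\end{proof}

Laplace noise alone has expected error of order $1/\epsilon$. Exactness thus costs a factor of order $\log(1+\epsilon/\delta)$ when $N$ is large. Under the definition used in~\cite{USF}, where $\delta=0$, the worst-case error of an exact mechanism is linear in $N$.

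\subsection{Models That Are Not Nested}

The obstruction for models that are not nested comes from one small cell. The large cells of a table can fit two models, while the models predict different counts for the small one. Every value released for that cell then contradicts one of the models, and privacy prevents the mechanism from reliably contradicting the false one.

A \emph{contrast} for a disease model is an integer vector $v$, indexed by the classes, that is orthogonal to all log-odds functions of the model. We write $[j]$ for the unit vector of class $j$. Let $g$ be the move that adds $v_j$ cases to class $j$ and removes $v_j$ controls from it, for every $j$. This move preserves the margins. Under a null distribution, the conditional distribution on the tables $y+\ell g$, $\ell\in\mathbb Z$, is therefore proportional to $w$. The probabilities that it assigns to $\ell\le0$ and to $\ell\ge0$ are valid $p$-values, which we denote by $p_v^-(y)$ and $p_v^+(y)$. For $v=[j]-[j']$ they are Fisher's one-sided $p$-values for comparing two classes.

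\begin{defn}\label{conflict}
Two disease models $\D,\D'$ \emph{conflict at scale} $m=m(N)\to\infty$ if there are a class $j_0$ and contrasts $v$ for $\D$ and $v'$ for $\D'$, with $v_{j_0}=v'_{j_0}=1$, such that the following holds. For any constants $\lambda,\eta>0$ there are class sizes with total $N$, with $m$ individuals in $j_0$, and odds of disease from each of the two models, such that
\begin{enumerate}
\item[(i)] the two odds agree in all nonempty classes other than $j_0$, and in $j_0$ they equal $\lambda/m$ and $\eta/m$, respectively;
\item[(ii)] in the classes of $\supp v\cup\supp v'$, every expected cell count is $\Omega(m)$, except for the number of cases in $j_0$.
\end{enumerate}
\end{defn}

Assigning disease status independently with these odds gives null distributions $P$ for $\D$ and $P'$ for $\D'$. The next lemma does not assume that the mechanism is exact.

\begin{lem}\label{twotests}
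Suppose that $\D,\D'$ conflict at scale $m$. Fix levels $\alpha,\alpha'\in(0,1)$, and take $\lambda=\log(2/\alpha)$ and $\eta=\alpha'/2$. There is $c>0$ with the following property. If $\K$ is $(\epsilon,\delta)$-differentially private and $\Pr(\|\K(x)-x\|_1\le cm)\ge1-\beta$ for all $x$, then its output $Y$ satisfies
\[
P\big(p_v^-(Y)\le\alpha\big)+\Big(\frac2\alpha\Big)^{e^\epsilon-1}\left[\frac{P'\big(p_{v'}^+(Y)\le\alpha'\big)}{1-\eta}+\frac\delta\epsilon\right]\ge1-\beta-o(1).
\]
The term $o(1)$ tends to zero as $N\to\infty$ and does not depend on $\K$.
\end{lem}

\begin{proof}
Give the index $0$ to the cell of cases in class $j_0$. Let $g,g'$ be the moves of $v,v'$, and put
\[
\rho(y)=\prod_{i\in\supp g,\ i\ne0}y_i^{-g_i},\qquad
\rho'(y)=\prod_{i\in\supp g',\ i\ne0}y_i^{-g'_i}.
\]
Evaluate these at the expected counts under $P$. Since $v$ is a contrast, $\rho$ equals the expected number of controls in $j_0$ times the odds $\lambda/m$, and so it tends to $\lambda$. By (i), the same argument shows that $\rho'$ tends to $\eta$.

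By (ii) and Chebyshev's inequality, with $P$-probability $1-o(1)$ all counts in these products are within a factor $1+o(1)$ of their expectations. If $c$ is small, then with probability at least $1-\beta-o(1)$ the corresponding counts of $Y$ are $\Omega(m)$, and
\[
\rho(Y)\ge\lambda-\tfrac12\log2,\qquad\rho'(Y)\le\tfrac32\eta .
\]
We show that on this event, for large $N$, one of the two tests rejects.

If $Y_0=0$, then $Y+\ell g$ is not a table for $\ell<0$. For each fixed $\ell\ge0$ we have $w(Y+\ell g)/w(Y)=(1+o(1))\rho(Y)^\ell/\ell!$. Hence $p_v^-(Y)\le\sqrt2\,e^{-\lambda}+o(1)\le\alpha$.

If $Y_0\ge1$, then $Y-g'$ is a table. The sequence $w(Y+\ell g')$ is log-concave, so each term with $\ell\ge0$ is at most $w(Y)/w(Y-g')$ times its predecessor. Summing over $\ell\ge0$ gives
\[
p_{v'}^+(Y)\le\frac{w(Y)}{w(Y-g')}=(1+o(1))\frac{\rho'(Y)}{Y_0}\le\alpha'.
\]

Writing $\mathcal R$ and $\mathcal R'$ for the two rejection events, we have shown that $P(\mathcal R)+P(\mathcal R')\ge1-\beta-o(1)$. Let $P_0$ agree with $P$ outside $j_0$ and have no cases in $j_0$. A table from $P$ is obtained from a table from $P_0$ by changing an independent binomial number $d$ of individuals. The mean of $d$ is at most $\lambda$, so $\mathbb Ee^{d\epsilon}\le e^{\lambda(e^\epsilon-1)}$. By \eqref{group},
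\[
P(\mathcal R')\le e^{\lambda(e^\epsilon-1)}\big(P_0(\mathcal R')+\delta/\epsilon\big).
\]
Under $P'$, class $j_0$ has no cases with probability at least $1-\eta$. Hence $P'(\mathcal R')\ge(1-\eta)P_0(\mathcal R')$, and the lemma follows.
\end{proof}

\begin{thm}\label{nonnested}
Let $\delta\le\epsilon/1000$.
\begin{enumerate}
\item[(a)] If the disease models $\D,\D'$ are not nested, then $\Err(\{\D,\D'\})=\Omega(\sqrt N)$.
\item[(b)] Let $k\ge3$. Let $\D$ contain the main effects of all SNPs but the first, and let $\D'$ contain the main effects of all SNPs but the second, with no interactions. Then $\Err(\{\D,\D'\})=\Omega(N^{1-1/(k-1)})$.
\end{enumerate}
\end{thm}

\begin{proof}
We first show that a conflict at scale $m$ implies $\Err=\Omega(m)$. Apply Lemma \ref{twotests} with $\alpha=1/8$ and $\alpha'=1/1000$. By Markov's inequality, a mechanism with expected error at most $cm/2$ satisfies its hypothesis with $\beta=1/2$. If the mechanism is exact, both tests keep their levels. Since $16^{e-1}<118$, the left side of the inequality is then at most $1/8+118\cdot0.0021<0.4$. This is a contradiction for large $N$.

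It remains to exhibit the conflicts. In both parts we put $m$ individuals in class $j_0$ and divide the others evenly among the other classes of $\supp v\cup\supp v'$.

(a) Choose $F\in\D\setminus\D'$ and $F'\in\D'\setminus\D$. Let $J$ and $J'$ be the sets of $0/1$ genotypes supported on $F$ and on $F'$. Take $j_0=0$, $m=\lfloor\sqrt N\rfloor$, and
\[
v=\sum_{j\in J'}(-1)^{\|j\|_1}[j],\qquad v'=\sum_{j\in J}(-1)^{\|j\|_1}[j].
\]
Each set in $\D$ omits some SNP of $F'$, and summing over that SNP shows that $v$ is a contrast for $\D$. Likewise $v'$ is a contrast for $\D'$. Define
\[
f(j)=\mathbf 1\{j_F=0\},\qquad f'(j)=\mathbf 1\{j_{F\cap F'}=0\}-\mathbf 1\{j_{F'}=0\}.
\]
These are functions of $j_F$ and of $j_{F'}$, respectively. Both vanish on $J\setminus\{0\}$, and both equal $\mathbf 1\{j_{F\cap F'}=0\}$ on $J'\setminus\{0\}$. At the origin, $f=1$ and $f'=0$. So the odds $(\eta/m)(\lambda/\eta)^{f}$ and $(\eta/m)(\lambda/\eta)^{f'}$ belong to $\D$ and $\D'$ and satisfy (i). Each of the other classes has of order $N/m\ge m$ expected cases and of order $N$ expected controls, so (ii) holds.

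(b) Write $e_i$ for the genotype with a $1$ at SNP $i$ and zeros elsewhere. Take $j_0=e_2+\dots+e_k$, $m=\lfloor N^{(k-2)/(k-1)}\rfloor$, and
\[
v=[j_0]-[e_1+e_2]-\sum_{i=3}^k\big([e_i]-[0]\big),\qquad
v'=[j_0]-[0]-\sum_{i=3}^k\big([e_i]-[0]\big).
\]
The vector $v$ is orthogonal to every function of a single SNP other than the first. The vector $v'$ is orthogonal to every function of a single SNP other than the second. With $u=(\eta/m)^{1/(k-2)}$, take the odds
\[
(\lambda/\eta)^{j_2}\,u^{j_3+\dots+j_k}\qquad\text{and}\qquad(\lambda/\eta)^{j_1}\,u^{j_3+\dots+j_k}.
\]
They satisfy (i), because $j_1=j_2$ in every nonempty class other than $j_0$. Since $Nu$ is of order $m$, they also satisfy (ii).
\end{proof}

For example, let $\D=2^{\{1\}}$ and $\D'=2^{\{2\}}$, so that the question is which of two SNPs is causal. The study constructed in part (a) has a rare disease and two SNPs in strong linkage disequilibrium, whose genotypes differ in only about $\sqrt N$ individuals. Both tests are ordinary Fisher tests within a stratum. Take $\epsilon=0.2$, $\delta\le\epsilon/1000$ and $\alpha=\alpha'=0.05$, and consider any private mechanism with expected error $o(\sqrt N)$. If the second test keeps its level, then Lemma \ref{twotests} shows that for large $N$ the first rejects its true null hypothesis with probability at least $0.88$.

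Theorems \ref{upper}, \ref{lower} and \ref{nonnested} together give our main result.

\begin{cor}[Dichotomy]
Let $\F$ be a family of disease models, and let $0<\delta\le\epsilon/1000$. If $\F$ is nested, then $\Err(\F)$ is bounded in $N$. Otherwise $\Err(\F)=\Omega(\sqrt N)$. If $\F$ is nested and contains a model that is not saturated, then $\Err(\F)=\Theta(\Lambda)$ as soon as $\Lambda$ exceeds a constant. The constants in $\Omega$ and $\Theta$, and this threshold, depend only on $\F$.
\end{cor}

\section{Extended Work: Differentially-Private Algorithm for Fine-Mapping}

We now show that the rate $\sqrt N$ in the dichotomy cannot be improved. The fine-mapping models are preserved both by subsampling within classes and by randomizing the disease status. Randomization at a low rate protects the members of large classes, and small classes can be discarded.

We use the binary case of a theorem of Balle et al.~\cite[Theorem 3.1]{BBGN}. Suppose that each of $T$ bits is independently replaced by a fair coin with probability $\gamma$. Then their sum is $(\epsilon',\delta')$-differentially private, for $\epsilon'\le1$, if
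\[
\gamma\ge\max\left\{\frac{28\log(2/\delta')}{(T-1)\epsilon'^2},\ \frac{54}{(T-1)\epsilon'}\right\}.
\]
The conclusion persists when there are more than $T$ bits, and it is trivial when $\gamma=1$. For $\delta>0$ we put
\[
T=1+\Big\lceil\epsilon^{-1}\sqrt{N\log(8/\delta)}\Big\rceil,\qquad
\gamma=\min\left\{1,\frac{448\log(8/\delta)}{\epsilon^2(T-1)}\right\}.
\]

\begin{algorithm}[ht]
\caption{Differentially Private Exact Release for Fine-Mapping}\label{alg2}
\textbf{Input:} A table $x$ with class sizes $N_j$.

\textbf{Output:} A table $y$.
\begin{enumerate}
\item For each class draw $\xi_j\sim\mathrm{TL}(4,1)$, with support $[-R,R]$, and let $\tilde N_j=\lfloor N_j+\xi_j-R\rfloor-1$.
\item Discard class $j$ if $\tilde N_j<T$. Otherwise keep $\tilde N_j$ of its members, chosen uniformly at random.
\item Independently with probability $\gamma$, replace the status of each remaining individual by a fair coin. Release the resulting table.
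\end{enumerate}
\end{algorithm}

\begin{thm}
Algorithm \ref{alg2} is $(\epsilon,\delta)$-differentially private and is exact for all fine-mapping models. Its expected error is at most $3^k(T+2R+2)+\gamma N$. For fixed $k$, $\epsilon$ and $0<\delta\le\epsilon/1000$, every family $\F$ of fine-mapping models that is not nested therefore has $\Err(\F)=\Theta(\sqrt N)$.
\end{thm}

\begin{proof}
Changing one individual affects at most two classes, so Step 1 is $(\epsilon/2,\delta/2)$-differentially private. Fix an outcome of this step. Since $\tilde N_j\le N_j-1$, Step 2 can also be carried out on the neighboring table. In each affected class we can couple the two retained samples so that they differ in at most one individual. By the theorem of Balle et al., the released number of cases in that class is $(\epsilon/4,\delta/4)$-differentially private. Composition proves privacy.

Under $\mu_b$ for the model $2^F$, the genotypes are fixed, and the cases are placed uniformly at random within each stratum of $j_F$. Steps 1 and 2 ignore disease status, and Step 3 treats all individuals alike. Given who is retained, the joint distribution of their final statuses is therefore invariant under permutations within strata. Given also the number of cases in each stratum, it is uniform. This proves exactness.

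Each class loses at most $T+2R+2$ individuals, and Step 3 adds an expected error of at most $\gamma N\le448\,\epsilon^{-1}\sqrt{N\log(8/\delta)}$. The matching lower bound is Theorem \ref{nonnested}(a).
\end{proof}

\section{Conclusion}

The loss of calibration that Uhler et al.~\cite{USF} observed in perturbed tables can be removed completely, at any sample size and any sparsity, by changing a bounded number of individuals. One table can do this for a family of disease models if and only if the family is nested. A repository can therefore support a sequential analysis of deviance with a single release. To compare competing explanations of an association at bounded error, it must divide the privacy budget among several tables, one for each nested subfamily, or else ask analysts to account for the noise.

Our bounds concern the worst case for a fixed number of cells. The constants in Section 3 grow very quickly with that number, and practical use will require much better ones. We have also not determined the exponent of $N$ for every family that is not nested. Finally, for general log-linear models we have shown that nesting is sufficient, but we do not claim that it is necessary.

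\end{document}
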